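# Election Coding with a Public Seed: Optimal Redundancy Jumps at One Quarter Byzantine Workers

Claude

*Autonomous unpublished manuscript*

## Abstract

Election coding protects SignSGD with majority vote by storing each data partition at several workers, each of which sends one bit per coordinate. We determine, up to constant factors, how many copies are needed to recover every majority of small margin $\gamma$ when an $\alpha$ fraction of the bits is corrupted. In our model the number $n$ of workers tends to infinity, the votes are arbitrary, and the encoders and the number of partitions are unrestricted. The code may use a public random seed, which is independent of the votes but is seen by the adversary before it attacks.

For fixed $0<\alpha<1/4$, the optimal redundancy is $\Theta(\log(1/\gamma))$. For $1/4\le\alpha<1/2$, it is $\Theta(1/((1-2\alpha)\gamma^2))$, and plain hierarchical voting attains it. With $q$-ary messages the jump occurs at $(q-1)/(2q)$. Below the threshold, our codes also estimate the mean of arbitrary inputs in $[-1,1]$ to within $\gamma$, with failure probability at most $e^{-n}$.

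## 1 Introduction

SignSGD with majority vote [2] uses one bit per worker and coordinate. It is vulnerable whenever the vote is close, since a few corrupted bits can then reverse the update. Sohn, Han, Choi and Moon [1] introduced *election coding* to address this. Each data partition is stored at several workers, each worker reports the majority of its partitions, and the master takes the majority of the reports.

Their Bernoulli codes use $\Theta(\sqrt{n\log n})$ copies of each partition and assume statistically identical partitions. Their deterministic codes handle arbitrary votes with $\Theta(n)$ copies. They ask how small the redundancy can be, and what changes when the numbers of partitions and workers differ. We answer these questions for arbitrary votes with a prescribed margin, allowing a public seed.

Think of partitions as voters, each registered at $r$ polling stations. The average vote at a station can differ from the national average by about $1/\sqrt r$. This suggests that margin $\gamma$ requires $r\approx\gamma^{-2}$. However, the voters shared by two stations carry the biases of both. Adding the two station averages and subtracting the average over the shared voters cancels the bias to first order. A larger committee can cancel it to high order.

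The difficulty is that no station knows the corrected estimate, each may send only one bit, and some bits are forged. We show that the estimate can still be delivered if the forged fraction is below a quarter. From one quarter on, no method improves on $\gamma^{-2}$.

**Main contributions:** Let $R_q(\alpha,\gamma)$ be the optimal redundancy of $q$-ary codes with a public seed as $n\to\infty$ (Definition 1). Put $\alpha_q=(q-1)/(2q)$, so $\alpha_2=1/4$.

**Theorem 1 (Optimal redundancy).** *There are absolute constants $c,\gamma_0>0$ such that the following hold for $q\ge2$ and $0<\gamma\le\gamma_0$.*

*(i) If $0<\alpha<\alpha_q$, then*
$$\frac{\log(c/\gamma^2)}{1+2\log(\alpha_q/\alpha)}\le R_q(\alpha,\gamma)\le C(q,\alpha)\log\frac1\gamma .$$

*(ii) If $\alpha_q\le\alpha<1/2$, then*
$$\frac{c}{q(1-2\alpha)\gamma^2}\le R_q(\alpha,\gamma)\le\frac{3}{(1-2\alpha)\gamma^2}.$$

The lower bounds cover all allocations, encoders and decoders. Part (ii) includes the critical point, and its lower bound does not deteriorate there.

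**Related works:** DRACO [3] recovers real gradients exactly from $b$ corruptions with redundancy $2b+1$. DETOX [4] uses less redundancy through random groups, chosen independently of the Byzantine set. In approximate gradient coding, expander codes give squared error $O(1/r)$ against adversarial stragglers [5], while the exponentially small errors in [6] concern random stragglers. Li et al. [7] combine compression with Byzantine robustness. Their workers store all the data, and the variance of their uncompressed messages is of order the inverse of the computational load. The robustness of the uncoded vote is analyzed in [8]. Majority from local one-bit functions is studied without faults in [9], and function-correcting codes [10] allow faults but use a central encoder.

Several ingredients are classical. The number $\alpha_q$ is the Plotkin radius [11]. Our estimator is a generalized jackknife [13], analyzed through the Hoeffding decomposition [12] and its approximate version on high-dimensional expanders [14]. Cancelling unknown terms by interpolation comes from gradient coding [15]. Periodic dithered quantizers appear in [16], and our reliability weights follow Forney [17].

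**Notations:** We write $[n]=\{1,\dots,n\}$ and $(t)_j=t(t-1)\cdots(t-j+1)$. Logarithms are natural. Norms without a subscript are $L^2$ norms or the associated operator norms.

## 2 Framework for Byzantine-robust voting

### 2.1 Preliminary: election coding

Fix one coordinate of the model. Partition $j\in[k]$ casts a vote $x_j\in\{\pm1\}$, and $\mu(x)=\frac1k\sum_jx_j$. Worker $i\in[n]$ holds a set $P_i\subseteq[k]$ of partitions. The *redundancy* is $\frac1k\sum_i|P_i|$. The allocation is fixed before training, so the votes may depend on it arbitrarily.

### 2.2 Codes with a public seed

A $q$-ary *code* consists of an allocation, a random seed, encoders and a decoder. Worker $i$ sends a symbol in $\{0,\dots,q-1\}$ determined by the seed and $(x_j)_{j\in P_i}$. The adversary sees the votes, the seed and all messages. It then changes at most $b=\lfloor\alpha n\rfloor$ symbols. The decoder sees the resulting word and the seed.

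**Definition 1.** A code has *failure probability at most $\delta$* at $(\alpha,\gamma)$ if the following holds for every $x$ with $|\mu(x)|\ge\gamma$. With probability at least $1-\delta$ over the seed, the decoder outputs $\operatorname{sign}\mu(x)$ under every attack.

A number $r$ is *achievable* if there is a sequence of codes of redundancy at most $r$ with $n\to\infty$ and $\delta\to0$. The number $k$ is unrestricted. The infimum of the achievable $r$ is $R_q(\alpha,\gamma)$.

In training, the master draws a new seed after fixing the current model. Nothing is secret, and the corrupted set may change with the coordinate and the iteration.

## 3 Random committee codes below the threshold

### 3.1 Estimation error bound

**Theorem 2 (Estimation error at the master).** *Let $q\ge2$, $0<\alpha<\alpha_q$ and $0<\gamma\le1/2$. There is an integer $r\le C(q,\alpha)\log(1/\gamma)$ such that, for every $n\ge r$, some code with $k=n^r$ has these properties.*

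1. *Each partition has at most $r$ holders, and each worker holds at most $rk/n$ partitions.*
2. *For each $x\in[-1,1]^k$, with probability at least $1-e^{-n}$, the master's estimate satisfies $|\hat\mu-\mu(x)|<\gamma$ under every attack.*

*For infinitely many $n$, the same holds with $k\le C'(q,\alpha,\gamma)\,n$.*

We describe a code with error at most $3\gamma$. The theorem follows by running it with $\gamma/4$.

**Parameters.** Choose $\varepsilon\le1/4$ with $1/\varepsilon$ an integer and
$$(1-1/q-3\varepsilon)(1-2\varepsilon)^2>2\alpha. \tag{1}$$
Put $\kappa=\varepsilon/(4q)$ and $J=\lceil2\varepsilon^{-2}\log(4/\kappa)\rceil$. Let $m$ be the least multiple of $250J^2$ exceeding $2\varepsilon^{-2}\log(5/(\varepsilon\kappa\gamma))$. Set
$$\ell=m/J,\qquad h=m/(250J^2),\qquad \Delta=(1-1/q-3\varepsilon)m,\qquad r=Km.$$
Here $K\ge1/\varepsilon$ is a large integer depending only on $q,\alpha$. In particular, $\log(1/\gamma)\le m\le r=O(\log(1/\gamma))$.

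**Allocation.** Each partition is labelled by a tuple in $[n]^r$ and is stored at the workers in that tuple. The *complete design* uses every tuple once. Appendix A gives a *sparse design* with $k=O(n)$. In either case, $\omega$ denotes the label of a uniformly random partition. Its law is exchangeable, and each entry is uniform on $[n]$.

**Committees.** The seed consists of $M=\lfloor(1-\varepsilon)n/m\rfloor$ committees, drawn in turn. Each is distributed as $(\omega_1,\dots,\omega_m)$, conditioned on consisting of distinct workers not used before. Messages of the remaining workers are ignored.

**Extrapolation.** Let $f(\omega)$ be the average vote of the partitions whose label is a rearrangement of $\omega$. Then $f$ is symmetric, $|f|\le1$ and $\mathbb Ef=\mu$. For a committee $u=(u_1,\dots,u_m)$ and $V\subseteq[m]$, define
$$F_V(u)=\mathbb E[f(\omega)\mid\omega_a=u_a\text{ for all }a\in V].$$
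Every worker $u_a$ with $a\in V$ can compute $F_V(u)$.

Let $c_{m-h},\dots,c_m$ be the Lagrange coefficients satisfying $\sum_tc_tp(t)=p(0)$ for all polynomials $p$ of degree at most $h$. The committee's estimate is
$$s(u)=\sum_{V\subseteq[m],\ |V|\ge m-h}\beta_VF_V(u),\qquad \beta_V=c_{|V|}\Big/\binom m{|V|}. \tag{2}$$
Each term is known to almost the whole committee, although no member needs to know the sum.

**Lemma 1 (Effect of extrapolation).** *For either design and every $x\in[-1,1]^k$,*
$$\mathbb E\big(s(\omega_1,\dots,\omega_m)-\mu\big)^2\le3\left(\frac{4e^2m^3}{h^2r}\right)^h.$$

**Encoding.** We arrange that the members jointly quantize $s(u)$ plus a mask $\theta$. The mask cancels the terms that a member cannot compute, and it has low enough dimension that the master can search over it.

Given $H\in\mathbb Z^{m\times\ell}$ and $\xi,\tau\in\mathbb R^m$, define the phases
$$z_a(s,\theta)=\xi_as+(H\theta)_a+\tau_a\pmod1,\qquad a\in[m],$$
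with values in $[0,1)$. They depend on $\theta$ only modulo $\mathbb Z^\ell$. Let
$$\mathcal G=\big(\varepsilon\kappa\gamma\mathbb Z\cap[-2,2]\big)\times\big(\tfrac\kappa4\mathbb Z/\mathbb Z\big)^\ell .$$
The *template* of a point of $\mathcal G$ has the symbol $\lfloor qz_a\rfloor$ in position $a$ if $z_a$ is farther than $\kappa$ from $\frac1q\mathbb Z$. Otherwise that position is blank.

**Lemma 2 (Committee code).** *There are $H\in\mathbb Z_{\ge0}^{m\times\ell}$ with row sums $4$, $\xi\in[0,1/(\varepsilon\gamma)]^m$ and $\tau\in[0,1)^m$ such that:*

*(a) any $h$ rows of $H$ are linearly independent over $\mathbb R$;*

*(b) if $(s,\theta),(s',\theta')\in\mathcal G$ and $|s-s'|\ge\gamma$, their templates have different nonblank symbols in at least $\Delta$ positions.*

By (a), for each $V$ in (2) we can fix $\theta^V\in\mathbb R^\ell$ with $\xi_a+(H\theta^V)_a=0$ for all $a\notin V$. Put $\theta(u)=\sum_V\beta_VF_V(u)\theta^V$. Then
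$$z_a\big(s(u),\theta(u)\big)=\tau_a+\sum_{V\ni a}\beta_VF_V(u)\big(\xi_a+(H\theta^V)_a\big)\pmod 1. \tag{3}$$
Worker $u_a$ can compute the right side. It sends $\lfloor qz_a\rfloor$.

**Decoding.** For each committee, the master finds a template with the fewest nonblank positions that disagree with the received symbols. Let $e_u$ be this number, and let $\hat s_u$ be the first coordinate of the corresponding grid point. The output $\hat\mu$ is a weighted median of the $\hat s_u$, with weights $w_u=\max\{0,\Delta-2e_u\}$. If all weights vanish, the output is $0$.

### 3.2 Convergence analysis

Let $\mathcal L=\frac1k\sum_j\mathcal L_j$ be the loss on $\mathbb R^d$. The local losses may be unrelated to one another.

**Assumption 1.** We have $\mathcal L\ge\mathcal L^\star$, and for some $L\in\mathbb R_{>0}^d$ and all $w,v$,
$$\mathcal L(w+v)\le\mathcal L(w)+\langle\nabla\mathcal L(w),v\rangle+\tfrac12\textstyle\sum_iL_iv_i^2 .$$

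**Assumption 2.** Given the past, the stochastic gradients $\tilde g_j$ are independent of each other and of the current seed. They are unbiased for $\nabla\mathcal L_j$ and have entries in $[-G,G]$.

**Theorem 3 (Convergence).** *Let $\alpha<\alpha_q$ and let Assumptions 1 and 2 hold. Apply the code of Theorem 2 to each coordinate of the vectors $\tilde g_j/G$. Update $w_{t+1}=w_t-\eta\operatorname{sign}\hat\mu$, with $\eta=\sqrt{(\mathcal L(w_0)-\mathcal L^\star)/(\|L\|_1T)}$. Under any attack,*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla\mathcal L(w_t)\|_1\le\frac32\sqrt{\frac{\|L\|_1(\mathcal L(w_0)-\mathcal L^\star)}{T}}+2dG\big(\gamma+k^{-1/2}+e^{-n}\big).$$

### 3.3 Remarks on committee codes

**Remark 1 (Fine partitions are necessary).** Let $t=\lceil\gamma k\rceil+1\le k$. In a code of redundancy $r$, the $t$ least replicated partitions have at most $tr$ holders in total. Set their votes all to $+1$ or all to $-1$, and balance the other votes to within one. If $tr\le2b$, the adversary can make the two cases look identical. Hence $\delta<1/2$ forces $r(\gamma k+2)>2b$. For $k=n$, this gives $r\ge2\alpha/\gamma-o(1)$.

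**Remark 2 (Cost).** Fix $q$ and $\alpha$. A worker combines at most $2^m=\operatorname{poly}(1/\gamma)$ averages of its votes, and decoding takes $n\operatorname{poly}(1/\gamma)$ arithmetic operations. The constants are large, especially $C'$. We make no claim about performance on small systems.

## 4 Deterministic hierarchical voting is order-optimal from the threshold on

The upper bound uses the majority encoders and decoder of [1], with a standard second-moment argument of the kind used in [5].

**Proposition 1.** *Let $\alpha<1/2$ and $n\ge r>2/((1-2\alpha)\gamma^2)$. Store one partition at each $r$-subset of the workers. Then the majority of the workers' majorities is correct under every attack whenever $|\mu|\ge\gamma$.*

Plotkin's bound alone gives no converse, because a code for only two outcomes can have distance $n$. We must use the fact that each worker sees only part of the data. The following lemma supplies noise under which a fixed shift cannot make two messages disagree more often than uniformly random symbols do.

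**Lemma 3 (Exact agreement bound).** *There are independent symmetric random variables $Z,Y^+,Y^-$ of finite variance, with $Y^+$ and $Y^-$ identically distributed, that satisfy the following. For every $q$ and every measurable map $t\mapsto(\pi_y(t))_y$ from $\mathbb R$ to probability vectors on $q$ symbols,*
$$\mathbb E\sum_y\pi_y(Z+Y^++1)\,\pi_y(Z+Y^--1)\ge\frac1q .$$

The lemma has no error term, which allows us to treat the critical point itself.

**Theorem 4 (Converse).** *There is an absolute constant $c_1>0$ such that, if $\gamma^2\le c_1$, every achievable $r$ satisfies*
$$(r+1)\gamma^2\ge c_1(\alpha/\alpha_q)^{2r}\quad\text{if }0<\alpha\le\alpha_q,$$
$$r\gamma^2\ge\frac{c_1}{q(1-2\alpha)}\quad\text{if }\alpha_q<\alpha<\tfrac12 .$$

## 5 Conclusions

With a public seed, fine partitions and many workers, one-bit election coding has two regimes. Below one quarter, the smallest protected margin decreases exponentially in the redundancy. From one quarter on, it decreases as the inverse square root. We have not determined the optimal constant in the first regime, and our logarithmic upper bound uses the seed.

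## A Notations and preliminaries

For $V\subseteq[r]$, let $E_V$ denote conditional expectation given $\omega_V$, acting on functions of $\omega$. Put $\lambda=(16r)^{-2r}$. Both designs satisfy
$$\|E_{V\cup\{a\}}E_{V\cup\{a'\}}-E_V\|\le\lambda\qquad\text{for distinct }a,a'\notin V. \tag{4}$$
For the complete design, the left side is zero.

**The sparse design.** We use the following consequence of Kaufman and Oppenheim [18, Theorem 1.4]. For every $D\ge3$ and $\lambda>0$, there are a constant $Q$ and arbitrarily large finite pure simplicial complexes with these properties:

- Each facet has $D$ vertices, and each vertex lies in exactly $Q$ facets.
- For each face with at most $D-2$ vertices, including the empty face, the random walk on its link has second largest eigenvalue at most $\lambda$. Edges are weighted by the number of facets containing them.

Take $D=r+\lceil1/\lambda\rceil$ and identify vertices with workers. Create one partition for each facet and each ordered $r$-tuple of distinct vertices in it. Then $k/n$ is bounded in terms of $r$, and $\omega$ is exchangeable with uniform entries.

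Given $\omega_V$, the pair $(\omega_a,\omega_{a'})$ is a random oriented edge of the link of $\omega_V$. The facets of this link have $D'\ge D-r+2$ vertices. Sum a unit eigenfunction with eigenvalue $\lambda'$ over a random facet of the link. The second moment of this sum is $D'+D'(D'-1)\lambda'\ge0$, so $\lambda'\ge-\lambda$. All nontrivial eigenvalues therefore lie in $[-\lambda,\lambda]$, which proves (4).

**Lemma A.1.** *For either design and all $V,V'\subseteq[r]$,*
$$\|E_VE_{V'}-E_{V\cap V'}\|\le|V\setminus V'|\,|V'\setminus V|\,\lambda\le r^2\lambda .$$

*Proof.* Induct on $|V\setminus V'|\,|V'\setminus V|$. The value $0$ is trivial, and the value $1$ is (4). Otherwise, taking adjoints if needed, assume $|V'\setminus V|\ge2$. Choose $a\in V'\setminus V$ and put $W=V\cap V'$. Then
$$E_VE_{V'}-E_W=E_V\big(E_{V\cup\{a\}}E_{V'}-E_{W\cup\{a\}}\big)+\big(E_VE_{W\cup\{a\}}-E_W\big).$$
Apply the induction hypothesis to both brackets. ∎

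**Lemma A.2.** *For either design, if $R\subseteq[n]$ and $|R|\ge\varepsilon n+m$, then $\omega_1,\dots,\omega_m$ are distinct elements of $R$ with probability at least $\varepsilon^m/2$.*

*Proof.* In the complete design, each successive entry has at least $\varepsilon n$ admissible values.

In the sparse design, the entries are always distinct. Let $p_a=\Pr[\omega_1,\dots,\omega_a\in R]$. Lemma A.1 for the sets $[a-1]$ and $\{a\}$ gives $p_a\ge\varepsilon p_{a-1}-r^2\lambda$. Hence $p_m\ge\varepsilon^m-r^3\lambda$. Since $r\ge m/\varepsilon$, we have $r^3\lambda\le r^{-r}/2\le\varepsilon^m/2$. ∎

## B Proof of Theorems

### B.1 Proof of Theorem 1

The upper bounds are Theorem 2 and Proposition 1. For the lower bounds, use Theorem 4 and take $c=\gamma_0^2=c_1/2$. If $\alpha<\alpha_q$, take logarithms and use $\log(r+1)\le r$. If $\alpha=\alpha_q$, then $q(1-2\alpha)=1$ and $r\ge c_1\gamma^{-2}-1\ge c\gamma^{-2}$. The case $\alpha>\alpha_q$ is immediate. ∎

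### B.2 Proof of Theorem 2

Property 1 holds because labels have $r$ entries, each uniform on $[n]$. Since $n\ge r\ge m/\varepsilon$, we have
$$Mm\ge(1-2\varepsilon)n\ge n/2. \tag{5}$$
Fix $x$, and call a committee *typical* if $|s(u)-\mu|\le\gamma$.

**Most committees are typical.** The ratio $m/h$ depends only on $q,\alpha$. For any constant $A$, we can therefore choose $K$ so that the bound in Lemma 1 is at most $e^{-Am}$.

At least $\varepsilon n+m$ workers are unused when each committee is drawn. By Lemma A.2 and Markov's inequality, its conditional probability of being atypical is at most $2\varepsilon^{-m}\gamma^{-2}e^{-Am}$. Since $\gamma^{-2}\le e^{2m}$, a suitable $A=A(\varepsilon)$ makes this at most $e^{-3m/\varepsilon}$.

A union bound over sets of committees shows that at least $\varepsilon M$ are atypical with probability at most
$$2^Me^{-3mM}\le e^{-2mM}\le e^{-n}.$$
This event does not involve the attack. Assume that it does not occur, and consider any attack.

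**One committee.** Give committee $u$ the *score* $+w_u$ if $|\hat s_u-\mu|\le3\gamma$, and $-w_u$ otherwise. Every score is at least $-\Delta$. We claim that a typical committee with $t_u$ corrupted symbols has score at least $\Delta-2t_u$.

Round $(s(u),\theta(u))$ coordinatewise to a nearest point $(s^\circ,\theta^\circ)\in\mathcal G$. This is possible because $|s(u)|\le3/2$. Each phase moves by at most
$$\frac1{\varepsilon\gamma}\cdot\frac{\varepsilon\kappa\gamma}2+4\cdot\frac\kappa8=\kappa .$$
By (3), the uncorrupted symbols agree with the template of $(s^\circ,\theta^\circ)$ in all its nonblank positions. In particular, $e_u\le t_u$.

If $|\hat s_u-s^\circ|<\gamma$, then $|\hat s_u-\mu|\le3\gamma$, and the score is $w_u\ge\Delta-2t_u$.

Otherwise, Lemma 2(b) gives $e_u+t_u\ge\Delta$. Both $0$ and $\Delta-2e_u$ are then at most $2t_u-\Delta$. So the score is at least $-w_u\ge\Delta-2t_u$, proving the claim.

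**All committees.** The total score is at least $(1-2\varepsilon)M\Delta-2b$, which is positive by (1) and (5). More than half of the weight therefore lies in $[\mu-3\gamma,\mu+3\gamma]$, and so does every weighted median. Replacing $\gamma$ by $\gamma/4$ completes the proof for both designs. ∎

### B.3 Proof of Theorem 3

Condition on the past, and let $g$ be a coordinate of $\nabla\mathcal L(w_t)$. Break ties in the sign arbitrarily. If the update has the wrong sign, then $|g|\le\min\{G,|g-G\hat\mu|\}$.

Assumption 2 gives $\mathbb E|g-G\mu|\le G/\sqrt k$. By Theorem 2,
$$\mathbb E[g\operatorname{sign}\hat\mu]\ge|g|-2G\zeta,\qquad\text{where }\zeta=\gamma+k^{-1/2}+e^{-n}.$$
Assumption 1 now yields
$$\mathbb E[\mathcal L(w_{t+1})-\mathcal L(w_t)]\le-\eta\,\mathbb E\|\nabla\mathcal L(w_t)\|_1+2\eta dG\zeta+\tfrac12\eta^2\|L\|_1 .$$
Sum over $t<T$, divide by $\eta T$ and substitute the value of $\eta$. ∎

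### B.4 Proof of Theorem 4

Fix a sequence of codes showing that $r$ is achievable. All statements below are for large $n$ in this sequence. Let $C_0=\max\{1,\operatorname{Var}(Z+Y^+)\}$, with the variables of Lemma 3.

Call worker $i$ *light* if $|P_i|\le k/\sqrt n$. All but at most $r\sqrt n$ workers are light. If $k<\sqrt n$, light workers hold nothing. The words for the two unanimous votes are then within distance $r\sqrt n\le2b$, which forces $\delta\ge1/2$. Hence $k\ge\sqrt n$.

**Claim.** *Let $\varepsilon,\varphi>0$ and $v\ge1$ be constants. Suppose that for all large $n$ there are disjoint worker sets $N_0,N_1$, with every worker of $N_1$ light, and a set $I\subseteq[k]$ such that:*

- *$|N_0|+|N_1|/q\ge(1-2\alpha+2\varepsilon)n$;*
- *$|I|\ge\varphi k$;*
- *each partition in $I$ has no holder in $N_0$ and at most $v$ holders in $N_1$.*

*Then $64C_0v\gamma^2>\varphi^2$.*

*Proof.* Suppose not, and put $g=8\gamma/\varphi$. Then $C_0vg^2\le1$, so $g\le1$.

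We construct two random vote vectors $X^+,X^-$, independent of the seed. Outside $I$, give both the same fixed votes, with sum $0$ or $1$. For each $i\in N_1$, draw an independent copy $(Z_i,Y_i^+,Y_i^-)$ of the triple in Lemma 3. Given these variables, draw all $X_j^\sigma\in\{\pm1\}$, for $j\in I$ and $\sigma=\pm1$, independently with means
$$\sin\Big(g\Big[\sigma+\sum_{i\in N_1:\ j\in P_i}(Z_i+Y_i^\sigma)\Big]\Big). \tag{6}$$

*The majorities are opposite.* Put $\chi=\mathbb E\cos(g(Z+Y^+))\ge1-1/(2v)$. If $j\in I$ has $t\le v$ holders in $N_1$, symmetry of the noise gives
$$\mathbb E[\sigma X_j^\sigma]=\chi^t\sin g\ge g/4.$$
Thus $\mathbb E[\sigma\mu(X^\sigma)]\ge2\gamma-1/k$.

The conditional mean of $\mu(X^\sigma)$ is $(g|P_i|/k)$-Lipschitz in $Z_i+Y_i^\sigma$. The Efron–Stein inequality therefore gives
$$\operatorname{Var}\mu(X^\sigma)\le\frac1k+C_0g^2\sum_{i\in N_1}\frac{|P_i|^2}{k^2}\le\frac{1+r}{\sqrt n}.$$
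With probability $1-o(1)$, we have $\mu(X^+)\ge\gamma$ and $\mu(X^-)\le-\gamma$.

*The messages are close.* Fix the seed. Workers in $N_0$ send the same symbol on both inputs.

For $i\in N_1$, condition on all $Z_{i'}$ with $i'\ne i$. For $j\in P_i\cap I$, expression (6) involves $\sigma$, $Z_i$ and $Y_i^\sigma$ through their sum $t=\sigma+Z_i+Y_i^\sigma$. Average over the other variables $Y_{i'}^\sigma$ and over the votes. The message of worker $i$ then has a distribution $\pi(t)$, where the map $\pi$ is the same for both signs. The randomness just averaged out is independent for the two signs. By Lemma 3, the two messages agree with probability at least $1/q$.

The expected distance between the two words is therefore at most $(2\alpha-2\varepsilon)n$. Since $2b+1\ge(2\alpha-\varepsilon)n$, Markov's inequality shows that the distance is at most $2b$ with probability at least $\varepsilon$. On that event, some received word is within distance $b$ of both.

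If both margins also hold, the code fails on one of the two inputs. Hence $\varepsilon\le2\delta+o(1)$, contradicting $\delta\to0$. This proves the Claim.

**Case $\alpha\le\alpha_q$.** Fix $0<\rho<\alpha/\alpha_q$. Put each worker in $N_0$ independently with probability $1-\rho$. Let $I$ consist of the partitions with at most $2r$ holders, none of them in $N_0$.

At least $k/2$ partitions have at most $2r$ holders, and their average number of holders is at most $r$. By convexity, $\mathbb E|I|\ge k\rho^r/2$. Also, $|N_0|\ge(1-\rho)n-n^{2/3}$ with probability $1-o(1)$. Since $|I|\le k$, some outcome satisfies this bound together with $|I|\ge k\rho^r/3$.

Let $N_1$ consist of the remaining light workers. Then
$$|N_0|+|N_1|/q\ge(1-2\alpha_q\rho-o(1))n.$$
Since $\alpha_q\rho<\alpha$, the Claim applies with $\varphi=\rho^r/3$ and $v=2r+1$. It gives $1152C_0(r+1)\gamma^2>\rho^{2r}$. Let $\rho\uparrow\alpha/\alpha_q$, and take $c_1=1/(1152C_0)$.

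**Case $\alpha>\alpha_q$.** Fix $\nu$ with $q(1-2\alpha)<\nu<1$. Let $N_0=\varnothing$, and let $N_1$ be the $\lfloor\nu n\rfloor$ least loaded workers. These are light, and their total load is at most $\nu rk$.

Let $I$ consist of the partitions with at most $2\nu r$ holders in $N_1$, so $|I|\ge k/2$. The Claim gives
$$256C_0\max\{1,2\nu r\}\gamma^2>1.$$
As $\gamma^2\le c_1$, the maximum must equal $2\nu r$, and hence $\nu r\gamma^2\ge c_1$. Let $\nu\downarrow q(1-2\alpha)$. ∎

## C Proof of Lemmas and Propositions

### C.1 Proof of Lemma 1

Since $\sum_V\beta_V=1$, we may subtract $\mu$ and assume $\mathbb Ef=0$ and $\|f\|\le1$. For $B\subseteq[r]$, put
$$f_B=\sum_{V\subseteq B}(-1)^{|B\setminus V|}E_Vf .$$
Möbius inversion gives $E_Vf=\sum_{B\subseteq V}f_B$. Moreover $f_\varnothing=0$, and $\|f_B\|$ depends only on $|B|$ by symmetry.

For $B\ne B'$, expand $\langle f_B,f_{B'}\rangle$ and replace each product $E_VE_{V'}$ by $E_{V\cap V'}$. The resulting sum is zero, because toggling an element of the symmetric difference of $B$ and $B'$ pairs terms of opposite sign. Lemma A.1 therefore gives $|\langle f_B,f_{B'}\rangle|\le4^rr^2\lambda$. Consequently,
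$$\sum_{B\ne B'}|\langle f_B,f_{B'}\rangle|\le16^rr^2\lambda\le r^{-r},\qquad\sum_B\|f_B\|^2\le2. \tag{7}$$

A uniform $t$-subset of $[m]$ contains a given $j$-subset with probability $(t)_j/(m)_j$. Hence
$$s=\sum_{B\subseteq[m]}\Lambda_{|B|}f_B,\qquad\Lambda_j=\sum_tc_t\frac{(t)_j}{(m)_j}.$$
For $1\le j\le h$, the polynomial $(t)_j$ has degree at most $h$ and vanishes at zero, so $\Lambda_j=0$. For every $j\le m$, the Lagrange formula gives
$$|\Lambda_j|\le\sum_t|c_t|\le\sum_{i=0}^h\frac{m^h}{i!\,(h-i)!}=\frac{(2m)^h}{h!}\le\left(\frac{2em}h\right)^h.$$
Finally, $\binom mj/\binom rj\le(m/r)^h$ for $j>h$. By (7) and symmetry,
$$\|s\|^2\le\left(\frac{2em}h\right)^{2h}\left(2\Big(\frac mr\Big)^h+r^{-r}\right)\le3\left(\frac{4e^2m^3}{h^2r}\right)^h.\qquad∎$$

### C.2 Proof of Lemma 2

(a) Let each row of $H$ be the sum of four independent uniformly random coordinate vectors. In a minimal dependent set of $t$ rows, no column is chosen exactly once. The $4t$ choices thus lie in at most $2t$ columns.

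For $t\le h=\ell^2/(250m)$, the probability that such a set exists is at most
$$\binom mt\binom\ell{2t}\left(\frac{2t}\ell\right)^{4t}\le\left(\frac{4e^3mt}{\ell^2}\right)^t\le3^{-t}.$$
These bounds sum to less than one, so a suitable $H$ exists.

(b) Fix $H$, and choose all $\xi_a,\tau_a$ independently and uniformly in their ranges. Take two grid points with $|s-s'|\ge\gamma$, with phases $z_a,z_a'$.

The phase $z_a$ is uniform and independent of $\xi_a$. Before reduction modulo one, $z_a-z_a'$ is uniform on an interval of length at least $1/\varepsilon$. Thus $(z_a,z_a')$ has density at least $1-\varepsilon$ on $[0,1)^2$. Position $a$ has two different nonblank symbols with probability at least
$$(1-\varepsilon)(1-1/q)(1-2q\kappa)^2\ge1-1/q-2\varepsilon .$$
Positions are independent. By Hoeffding's inequality, the pair violates (b) with probability at most $e^{-2\varepsilon^2m}$. The choices of $J$ and $m$ give
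$$|\mathcal G|\le\frac5{\varepsilon\kappa\gamma}\left(\frac4\kappa\right)^{m/J}<e^{\varepsilon^2m}.$$
A union bound over pairs completes the proof. ∎

### C.3 Proof of Lemma 3

Let $Y^\pm$ have density $p(t)$ proportional to $(\sin(t/11)/t)^4$. Let $Z$ have density proportional to $p(z+1)p(z-1)$. Both densities are even and have finite variance. The Fourier transform of $p$ is supported in $[-4/11,4/11]$.

Put $\phi_y(t)=\mathbb E\,\pi_y(t+Y^+)-1/q$. Since $\sum_y\phi_y=0$, the expectation in the lemma equals
$$\frac1q+\sum_y\mathbb E\,\phi_y(Z+1)\phi_y(Z-1).$$
We show that each summand is nonnegative. Define
$$\psi(t)=p(t)\phi_y(t)=\int\big(\pi_y(w)-1/q\big)\,p(w-t)\,p(t)\,dw .$$
This is a real function in $L^1\cap L^2$. For each $w$, the Fourier transform of $t\mapsto p(w-t)p(t)$ is supported in $[-8/11,8/11]$. By Fubini's theorem, so is $\hat\psi$.

The summand is a positive multiple of
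$$\int\psi(z+1)\psi(z-1)\,dz=\frac1{2\pi}\int|\hat\psi(\xi)|^2\cos(2\xi)\,d\xi .$$
This is nonnegative because $16/11<\pi/2$. ∎

### C.4 Proof of Proposition 1

Let $\mu_i$ be the average vote held by worker $i$. Put $\phi_i=\mu_i-\mu$ and $v=\frac1n\sum_i\phi_i^2$. The $\phi_i$ sum to zero. For a uniform $r$-subset $T$ with vote $x_T$,
$$rv=\mathbb E\Big[x_T\sum_{i\in T}\phi_i\Big]\le\Big(\mathbb E\Big(\sum_{i\in T}\phi_i\Big)^2\Big)^{1/2}\le\sqrt{rv}.$$
The last step holds because draws without replacement have nonpositive covariance. Hence $v\le1/r$.

A worker's majority can be wrong or tied only if $|\phi_i|\ge\gamma$. There are at most $n/(r\gamma^2)<(1/2-\alpha)n$ such workers. Together with the corrupted workers, they number fewer than $n/2$. ∎
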